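# Drifting Need Not Reach the Data: Traps and Unstable Targets of Softmax Drift Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by moving each generated sample toward a softmax average of the data and away from a softmax average of the generated samples. The data distribution is an equilibrium of this process. Whether the process reaches it from a smooth initial density has remained open. We show that it need not, even with unlimited samples and model capacity. For Gaussian kernels, in every dimension $d\ge2$ and with any finite set of bandwidths, we construct a trap that holds almost all generated mass forever in a region containing almost no data. The trap survives all small weak perturbations of the target and the initial law. In continuous time, convergence fails on an open dense set of such pairs. For the Laplace kernel of the original method, we give an explicit rotation-invariant trap in three dimensions. Finally, for both kernels the data distribution can be unstable, so no divergence that is continuous at the data decreases along all trajectories.

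## 1 Introduction

Drifting models (Deng et al., 2026) move the iterative part of generative modeling from inference to training. At each step, a generated sample attends to positive samples from the data $p$ and to negative samples from the current model $q$. The generator is then trained to move the sample by the difference of the two attention outputs. The method has since been applied to Boltzmann sampling (Hu, 2026) and speech enhancement (Xu et al., 2026), among other tasks.

Several works have examined why it succeeds. With a Gaussian kernel, the drift is a difference of smoothed scores, as in Weber (2023), and it vanishes everywhere only when $q=p$ (Lai et al., 2026; Turan and Ovsjanikov, 2026). Cao et al. (2026) and Gretton et al. (2026) examine its relation to Wasserstein gradient flows. Stéphanovitch and Aamari (2026) study rates of convergence.

These results leave the long-time behavior for general targets undecided. A model with finitely many atoms clearly cannot converge to a density. A model with full support, however, is stationary under the Gaussian drift only if it equals the data, so one may expect it to arrive eventually. We therefore ask: *Does drifting, started from a smooth positive density, always converge to the data distribution? Is the data distribution at least stable?*

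We answer both questions negatively. First, we use polynomial interpolation to build a finite configuration that attracts nearby mass however much it already holds. Next, we show that such traps make non-convergence generic in the topological sense. We then give a different trap for the Laplace kernel. Finally, we exhibit targets from which a trajectory departs.

## 2 Preliminaries

### 2.1 Drifting with Softmax Attention

For a positive kernel $k$ and a nonzero finite measure $\mu$ on $\mathbb R^d$, the normalizer and the attention output at a query $x$ are

$$D_\mu(x)=\int k(x,y)\,d\mu(y),\qquad m_\mu(x)=\frac1{D_\mu(x)}\int y\,k(x,y)\,d\mu(y).$$

The drift is $V_{p,q}=m_p-m_q$. We consider two choices.

- The **Laplace drift** uses $k(x,y)=e^{-|x-y|}$. Other temperatures follow by rescaling.
- A **Gaussian drift** uses finitely many heads $k_h(x,y)=e^{-|x-y|^2/2\tau_h^2}$. We set $m_\mu=\sum_hc_hm^h_\mu$, with $c_h>0$ and $\sum_hc_h=1$.

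A *trajectory* is a family $q_t=(T_t)_\#q_0$, where $T_0$ is the identity and either

$$T_{t+1}=T_t+\eta_t\,V_{p,q_t}\circ T_t\quad(0\le\eta_t\le1)\qquad\text{or}\qquad \partial_tT_t=V_{p,q_t}\circ T_t .$$

Discrete trajectories always exist. Continuous ones exist and are unique for compactly supported $p,q_0$, by the Picard–Lindelöf theorem. For other pairs, our statements concern every solution that exists.

We write $\mathbb B(z,r)$ for a closed ball, $\mathbb B_r=\mathbb B(0,r)$, and $\sigma_r$ for the uniform law on the sphere of radius $r$. The translate of $\mu$ by $z$ is $\mu^z$.

### 2.2 Attention as a Ratio of Kernel Sums

The numerator and normalizer of $m_\mu$ are linear in $\mu$. This kernel form of softmax attention (Choromanski et al., 2021; Ren and Liu, 2024) gives three facts.

**(F1)** Multiplying $\mu$ by a positive constant does not change $m_\mu$. If probability measures $\mu_n$ converge weakly to $\mu$, then $m_{\mu_n}\to m_\mu$ uniformly on compact sets. Indeed, $k(x,y)$ and $(y-x)k(x,y)$ are uniformly bounded and Lipschitz in $y$.

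**(F2)** There are a constant $C$ and a function $\chi(\rho)\to0$ as $\rho\to\infty$ with the following property. If $\mu$ is a probability measure on $\mathbb B_1$ and $\nu$ is a finite measure, then

$$\sup_{\mathbb B_1}|m_{\mu+\nu}-m_\mu|\le C\min\big\{\nu(\mathbb R^d),\ \nu(\mathbb B_\rho)+\chi(\rho)\,\nu(\mathbb R^d)\big\}.$$

For each head, the difference equals $\int(y-m_\mu)k\,d\nu/(D_\mu+D_\nu)$. The denominator is bounded below, while $(1+|x-y|)k(x,y)$ is bounded and tends to zero as $|x-y|\to\infty$.

**(F3)** For a Gaussian head and a probability measure $\mu$,

$$m^h_\mu(x)=x+\tau_h^2\nabla\log D^h_\mu(x),\qquad |m^h_\mu(x)-x|^2\le2\tau_h^2\log\frac1{D^h_\mu(x)}.$$

The inequality follows from Jensen's inequality, since $1/k_h(x,\cdot)$ has mean $1/D_\mu^h(x)$ under the attention weights.

## 3 Trapping the Generated Distribution

This section treats two questions: (i) *Can drifting keep generated mass away from most of the data for all time?* (ii) *Does such a failure survive perturbations of the target and the initial law?*

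### 3.1 A Trap for Gaussian Drifts

**Theorem 3.1.** *Fix $d\ge2$ and a Gaussian drift. There are probability measures $p_*,q_*$ on $\mathbb B_{1/2}$, each with at most $\min\{4^d,\binom{d+8}{8}\}$ atoms, with the following property. Let $\pi$ be any probability measure and $0<\gamma<1/3$. For all sufficiently large $|z|$, the pair*

$$\big((1-\gamma)\pi+\gamma p_*^z,\ q_*^z\big)$$

*has a weak neighborhood in which every pair $(p,q_0)$ and every discrete or continuous trajectory satisfy*

$$p(\mathbb B(z,1))<2\gamma,\qquad q_t(\mathbb B(z,1))\ge1-\gamma\quad\text{for all }t\ge0 .$$

The proof is in Appendix A. Every weak neighborhood contains pairs of Gaussian mixtures. Thus both laws can have analytic positive densities while their total variation distance stays above $1-3\gamma$, and no subsequence of $q_t$ converges weakly to $p$.

**How the Trap Works:** By (F3), a Gaussian drift is the gradient of a potential that depends on $p$ and $q$. On a small cluster, this potential is approximately a polynomial whose coefficients are controlled by differences of moments. We find points that are all nondegenerate minima of one polynomial of degree eight, but are not all double zeros of any nonzero polynomial of degree at most eight. The second property lets us perturb the moments freely by moving and reweighting atoms. The first then lets us make every atom of $q_*$ attracting. By (F1), the attraction does not depend on how much of $p$ or $q$ the cluster carries.

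**Comparison with Slow Mixing:** Scores are known to be insensitive to the weights of distant components (Wenliang and Kanagawa, 2020). This suggests slow transport, but leaves open whether transport eventually takes place. In Theorem 3.1 the cluster has a restoring force that exceeds the pull of the remaining data for all time.

**Comparison with Collapse to a Point:** If $m_p(x_0)=x_0$, then $\delta_{x_0}$ is an equilibrium. The spatial Jacobian of its Gaussian drift is a positive combination of covariance matrices. When $p$ has a density, this equilibrium therefore repels nearby particles. The atoms of $q_*$ attract them.

### 3.2 Non-convergence Is Generic

**Theorem 3.2.** *Fix $d\ge2$ and a Gaussian drift. There is a set of pairs $(p,q_0)$ that is weakly open and dense in total variation, on which no continuous trajectory has $p$ as a weak limit point.*

The proof is in Appendix B. The trap now holds only a small part of $q_0$, and the remaining mass could approach and disrupt it. We prevent this with a shell of data that makes the drift point outward on a sphere around the trap. The resulting error is permanent, but it may be small.

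### 3.3 A Trap for the Laplace Drift

The Laplace kernel is not smooth on the diagonal, so the polynomial construction does not apply. In three dimensions, a sphere can play the role of the atoms.

**Theorem 3.3.** *Consider the Laplace drift in $\mathbb R^3$ and let $0<\gamma<1/3$. For sufficiently small $s>0$, define $R\ge1$ by $\frac{1-\gamma}{\gamma}Re^{-R}=\frac{16}{125}s$. Among rotation-invariant pairs,*

$$\big(\gamma\,\sigma_{2s/\sqrt5}+(1-\gamma)\,\sigma_R,\ \sigma_s\big)$$

*has a weak neighborhood in which every pair $(p,q_0)$ and every rotation-invariant trajectory satisfy $p(\mathbb B_{2s})<2\gamma$ and $q_t(\mathbb B_{2s})\ge1-\gamma$ for all $t\ge0$.*

The proof is in Appendix C. This neighborhood also contains pairs of smooth positive densities. Rotation invariance of the trajectory is automatic in discrete time, and in continuous time whenever the solution is unique.

## 4 Instability of the Data Distribution

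The traps do not exclude the possibility that a model close to the data always stays close. This also fails. Let $W_\infty$ denote the $\infty$-Wasserstein distance.

**Theorem 4.1.** *Let $d\ge1$, and consider either one Gaussian head or the Laplace drift. There are a compactly supported target $p$ and a continuous-time solution $(q_t)_{t\le0}$ such that*

$$W_\infty(q_t,p)\to0\quad\text{as }t\to-\infty,\qquad q_0\ne p .$$

*In the Gaussian case, $p$ can have a smooth density. In the Laplace case, two atoms suffice.*

The proof is in Appendix D. In both examples, a rare mode gives much of its attention to a heavier mode, and small displacements are amplified.

**Consequence for Training Objectives:** Suppose $\mathcal D(p,q)$ is positive for $q\ne p$ and tends to zero as $W_\infty(q,p)\to0$. Theorem 4.1 gives $\mathcal D(p,q_t)<\mathcal D(p,q_0)$ for sufficiently negative $t$, so $\mathcal D$ increases along a trajectory. This covers Wasserstein distances, Gaussian and Laplace maximum mean discrepancies, and the KL divergence in either direction between Gaussian smoothings of $p$ and $q$.

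## 5 Related Work

Deng et al. (2026) introduced drifting and noted that antisymmetry makes the data an equilibrium. The identifiability results of Lai et al. (2026) and Turan and Ovsjanikov (2026) concern fields that vanish everywhere. Our results are consistent with them, since $V_{p_*,q_*}$ vanishes on the support of $q_*$ without vanishing identically. Franz et al. (2026) show that drift fields are in general not gradients in space. Theorem 4.1 applies even to the Gaussian drift, which is one. The closest work on long-time behavior is that of Stéphanovitch and Aamari (2026), on fixed-scale obstructions to fast convergence and acceleration by multiple heads. Theorems 3.1 and 3.2 show that, with any fixed finite set of Gaussian heads, convergence itself fails on open sets.

Two ingredients have earlier sources. Ordering interpolation functionals by the polynomials they annihilate goes back to de Boor and Ron (1990), and is used for flat limits of kernel matrices by Schaback (2005) and Barthelmé and Usevich (2021). Lemma A.2 adapts this technique to a nonsymmetric normalized kernel. Separating the stability of atoms into translation and splitting follows the analysis of aggregation equations by Fellner and Raoul (2010).

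## 6 Conclusion and Impact Statements

Idealized drifting has neither a global convergence guarantee nor a general local stability guarantee. Positive results must restrict the target or the initialization, or change the dynamics.

Our analysis has three limitations. (1) The traps may have very small basins, and we do not show that a standard Gaussian initialization enters one. (2) We study the population drift with fixed bandwidths, without minibatch noise or annealing. (3) The Laplace trap is proved only in three dimensions and within the rotation-invariant class. The work is theoretical, and we expect no direct societal impact.

## Appendix A Details of Theorem 3.1

### A.1 The Point Configuration

Let $\mathcal P_8$ be the space of real polynomials on $\mathbb R^d$ of degree at most eight.

**Lemma A.1.** *For $d\ge2$, there are distinct points $X_1,\dots,X_N$, with $N\le\min\{4^d,\binom{d+8}8\}$, and $P\in\mathcal P_8$ such that:*

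*(a) $\nabla P(X_j)=0$ and $\nabla^2P(X_j)\succ0$ for every $j$;*

*(b) if $Q\in\mathcal P_8$ and $\nabla Q$ both vanish at every $X_j$, then $Q=0$.*

*Proof.* Let $\varphi(t)=(t^2-1)(t^2-4)$ and $\Gamma=\{\pm1,\pm2\}^d$. Call a polynomial *reduced* if it has degree at most three in each variable. Every function on $\Gamma$ has a unique reduced representative.

The products $x^\alpha\prod_a\varphi(x_a)^{\beta_a}$, with $\alpha\in\{0,1,2,3\}^d$, have leading monomials $x^{\alpha+4\beta}$, and each monomial occurs once. Hence every $Q\in\mathcal P_8$ has the form

$$Q=g_0+\sum_{a=1}^d\varphi(x_a)g_a+\sum_{a,b=1}^dA_{ab}\varphi(x_a)\varphi(x_b).$$

Here all the $g$'s are reduced, $\deg g_a\le4$ for $a\ge1$, and $A$ is a constant symmetric matrix. The polynomial vanishes on $\Gamma$ exactly when $g_0=0$. In that case $\partial_aQ=\varphi'(x_a)g_a$ on $\Gamma$.

With indices modulo $d$, put

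$$W=\sum_bx_bx_{b+1}^2,\qquad P_\theta=\sum_a\varphi(x_a)^2+\theta W .$$

By the implicit function theorem, each $x\in\Gamma$ continues to a nondegenerate minimum $x(\theta)$ of $P_\theta$, with

$$x_b'(0)=-\frac{\partial_bW(x)}{2\varphi'(x_b)^2}.$$

Let $E_\theta$ send $Q\in\mathcal P_8$ to its values and gradients at these points. We claim that $E_\theta$ is injective for small $\theta\ne0$.

Otherwise there are $\theta_n\to0$ and unit vectors $Q^{(n)}\in\ker E_{\theta_n}$ converging to a nonzero $Q_0\in\ker E_0$. Thus $Q_0=\sum A_{ab}\varphi(x_a)\varphi(x_b)$ with $A\ne0$. Moreover,

$$\frac{E_0Q^{(n)}}{\theta_n}=-\frac{E_{\theta_n}-E_0}{\theta_n}Q^{(n)}\longrightarrow-E_0'Q_0 .$$

The range of $E_0$ is closed, so $E_0Q_1=-E_0'Q_0$ for some $Q_1\in\mathcal P_8$. On $\Gamma$ this says

$$Q_1=0,\qquad \partial_aQ_1=-\big(\nabla^2Q_0\,x'(0)\big)_a=\varphi'(x_a)\sum_bA_{ab}\frac{\partial_bW}{\varphi'(x_b)} .$$

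Consequently, for every $a$, the reduced representative of

$$\sum_bA_{ab}\,\frac{x_{b+1}^2+2x_{b-1}x_b}{\varphi'(x_b)}$$

has degree at most four. On $\{\pm1,\pm2\}$ we have $1/\varphi'(t)=(5t^3-17t)/72$. The terms $x_{b-1}x_b/\varphi'(x_b)$ have reduced degree at most four, so the part of degree five is $\frac5{72}\sum_bA_{ab}x_b^3x_{b+1}^2$. These monomials are distinct. Hence $A=0$, a contradiction.

Take $P=P_\theta$ for a small $\theta\neq0$. Finally, keep only a minimal subset of the $4^d$ points satisfying (b). It has at most $\dim\mathcal P_8=\binom{d+8}8$ elements. ∎

### A.2 Attention on a Small Cluster

Put $x_j=sX_j$ and $q^{(s)}=\frac1N\sum_j\delta_{x_j}$, and define

$$\kappa_s(x,y)=\sum_hc_h\tau_h^2\,\frac{k_h(x,y)}{D^h_{q^{(s)}}(x)} .$$

Let $\mu(\alpha,\xi)=\frac1N\sum_j(1+\alpha_j)\delta_{x_j+\xi_j}$. For fixed $s$, (F3) gives

$$V_{\mu(\alpha,\xi),\,q^{(s)}}=\nabla f_{\alpha,\xi}+O(|\alpha|^2+|\xi|^2),\qquad f_{\alpha,\xi}(x)=\frac1N\sum_j(\alpha_j+\xi_j\cdot\nabla_y)\kappa_s(x,x_j),\tag{1}$$

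in $C^1$ on bounded sets. Let $L$ be the $Nd\times Nd$ matrix with blocks $L_{ij}=\frac1N\nabla_x\nabla_y^{\top}\kappa_s(x_i,x_j)$. Then $(L\xi)_i=\nabla f_{0,\xi}(x_i)$.

For small $s$, the kernel $\kappa_s$ extends holomorphically to a neighborhood of the closed unit polydisc in $\mathbb C^{2d}$. On that polydisc it converges uniformly, as $s\to0$, to

$$\kappa_0(x,y)=\sum_hc_h\tau_h^2\exp\Big(\frac{x\cdot y-y\cdot y/2}{\tau_h^2}\Big).$$

Let $\mathcal W$ be a Euclidean space of functionals, each a linear combination of values and first derivatives at the $X_j$. Let $\mathcal W_n$ consist of those that annihilate all polynomials of degree below $n$. By Hermite interpolation, $\mathcal W_n=0$ for large $n$. Choose an orthonormal basis $(\Lambda_l)$ of $\mathcal W$ made of bases of the spaces $\mathcal W_n\ominus\mathcal W_{n+1}$. Write $n_l$ for the level of $\Lambda_l$.

**Lemma A.2.** *As $s\to0$, uniformly for $x$ in the unit polydisc,*

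$$\Lambda_l^Y[\kappa_s(x,sY)]=O(s^{n_l}),\qquad \Lambda_i^X\Lambda_l^Y[\kappa_s(sX,sY)]=s^{n_i+n_l}G_{il}(s),$$

*where $G(s)\to G(0)$. With indices grouped by level, $G(0)$ is block upper triangular and its diagonal blocks are symmetric positive definite.*

*Proof.* Cauchy's estimates bound the Taylor coefficients of $\kappa_s$ uniformly. The functionals annihilate all terms of degree below $n_i$ in $X$ or below $n_l$ in $Y$. This proves both formulas, and $G_{il}(0)$ is obtained by applying the functionals to the part of $\kappa_0$ of bidegree $(n_i,n_l)$.

That part vanishes when $n_i>n_l$. When $n_i=n_l=n$, it is a positive multiple of $(X\cdot Y)^n$. The diagonal block is thus a positive multiple of the Gram matrix of the tensors $\Lambda_l[X^{\otimes n}]$. These are independent, since a dependence would give a nonzero functional in both $\mathcal W_{n+1}$ and its orthogonal complement. ∎

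### A.3 An Attracting Equilibrium

**Lemma A.3.** *For small $s$, put $q_*=q^{(s)}$. There is a probability measure $p_*$ with $N$ atoms in $\mathbb B_{1/2}$ such that $V_{p_*,q_*}(x_i)=0$ for every $i$. Moreover, with $J_i=\nabla V_{p_*,q_*}(x_i)$ and $J=\operatorname{diag}(J_i)$, we have $\|I+J_i\|<1$, and $I+J-L$ has spectral radius below one.*

*Proof.* **Step 1: the spectrum of $L$.** Apply Lemma A.2 to the functionals $F\mapsto\sum_j\xi_j\cdot\nabla F(X_j)$, with the Euclidean norm of $\xi$. In the resulting basis,

$$L=N^{-1}SG(s)S,\qquad S=\operatorname{diag}(s^{n_l-1}).$$

Let $\Delta=\operatorname{diag}(M^{n_l})$. For large fixed $M$, the off-diagonal blocks of $\Delta G(0)\Delta^{-1}$ are small, so this matrix has positive definite symmetric part. The same holds for $\widetilde G=\Delta G(s)\Delta^{-1}$, uniformly for small $s$.

Since $\Delta$ commutes with $S$, the matrix $L$ is similar to $N^{-1}S\widetilde GS$. Each eigenvalue therefore has the form $\lambda=N^{-1}(Sv)^*\widetilde G(Sv)$ for a complex unit vector $v$. Hence $\operatorname{Re}\lambda\ge c|\lambda|>0$, with $c$ independent of $s$.

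Also $L_{ij}\to I/N$, so every eigenvalue approaches the set $\{0,1\}$. Those near one satisfy $|1-\lambda|<1$. Those near zero satisfy

$$|1-\lambda|^2\le1-|\lambda|(2c-|\lambda|)<1.$$

Thus $I-L$ has spectral radius below one, and $L$ is invertible.

**Step 2: a potential with maxima at all atoms.** Apply Lemma A.2 to the space of all value and gradient functionals at the $X_j$. For a coefficient vector $\beta$, put

$$f(x)=\sum_l\beta_l\,s^{-n_l}\Lambda_l^Y[\kappa_s(x,sY)],\qquad F(X)=f(sX).$$

This $f$ equals $f_{\alpha,\xi}$ for some $\alpha,\xi$, and $\Lambda_iF=s^{n_i}(G(s)\beta)_i$. Since $G(s)$ is invertible, we can choose $\beta$ so that $\Lambda_iF=-\Lambda_iP$ for all $i$. Then $F$ and $-P$ have the same values and gradients at the $X_j$.

Because $\Lambda_iP=0$ for $n_i>8$, we have $\beta=O(s^{-8})$. Thus $f=O(s^{-8})$ on the unit polydisc. By Cauchy's estimates, $F$ differs from its Taylor polynomial $F_8\in\mathcal P_8$ by $O(s)$ in $C^2$ on bounded sets.

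The values and gradients of $F_8+P$ at the $X_j$ are therefore $O(s)$. Lemma A.1(b) gives $F_8+P=O(s)$ in $\mathcal P_8$. For small $s$, Lemma A.1(a) now yields

$$\nabla f(x_i)=0,\qquad\nabla^2f(x_i)\prec0\qquad\text{for every }i.$$

**Step 3: an exact equilibrium.** Fix $s$ small enough for both steps, with all $x_i\in\mathbb B_{1/4}$. Since $L$ is invertible, the implicit function theorem gives a smooth $\zeta(\delta)$, with $\zeta(0)=0$, solving

$$V_{\mu(\delta\alpha,\zeta(\delta)),\,q_*}(x_i)=0\qquad\text{for every }i.$$

By (1), the linearized equation is solved by $\xi$, so $\zeta'(0)=\xi$. Let $p_*$ be the normalization of $\mu(\delta\alpha,\zeta(\delta))$ for small $\delta>0$.

The matrices $J_i$ are symmetric by (F3), and $J_i=\delta\nabla^2f(x_i)+O(\delta^2)$. Hence $\|I+J_i\|<1$. Since $J=O(\delta)$, Step 1 gives the claim about the spectral radius. ∎

### A.4 From Linear Stability to a Trap

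Let $\Omega_1,\dots,\Omega_N$ be probability spaces. Consider tuples $Y=(Y_i)$ of bounded measurable maps $Y_i:\Omega_i\to\mathbb R^d$, with the supremum norm. Define

$$(\mathcal AY)_i=J_iY_i-(L\,\mathbb EY)_i .$$

**Lemma A.4.** *Suppose $\|I+J_i\|<1$ for every $i$ and $I+J-L$ has spectral radius below one. For every $C_0$, the following holds for all sufficiently small $\varepsilon>0$. Let*

$$Y_{t+1}=Y_t+\eta_t(\mathcal AY_t+e_t)\quad(0\le\eta_t\le1),\qquad\text{or}\qquad\dot Y_t=\mathcal AY_t+e_t .$$

*Assume $\|Y_0\|\le\varepsilon$. Assume also that $\|e_t\|\le C_0\|Y_t\|^2+\varepsilon$ whenever $\|Y_u\|\le1/2$ for all $u\le t$. Then $\|Y_t\|\le1/4$ for all $t$.*

*Proof.* The operator $I+\mathcal A$ acts on $\mathbb EY$ by $I+J-L$ and on $Y_i-\mathbb EY_i$ by $I+J_i$. Choose a norm $|\cdot|_*$ on $\mathbb R^{Nd}$ in which $I+J-L$ is a strict contraction, and put

$$\|Y\|_*=\max\{|\mathbb EY|_*,\ \|Y-\mathbb EY\|\}.$$

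This norm is equivalent to the supremum norm, with constants independent of the $\Omega_i$. Moreover, $\|I+\mathcal A\|_*\le1-c$ for some $0<c<1$.

Choose $r$ small and then $\varepsilon$ small. We can ensure that $\|Y_0\|_*\le r/2$, and that $\|Y_t\|\le1/4$ and $\|e_t\|_*\le cr/2$ as long as the trajectory has stayed in $\{\|Y\|_*\le r\}$. During that time, $Z_t=(I+\mathcal A)Y_t+e_t$ satisfies $\|Z_t\|_*\le(1-c/2)r$. The respective identities

$$Y_{t+1}=(1-\eta_t)Y_t+\eta_tZ_t,\qquad Y_t=e^{-t}Y_0+\int_0^te^{-(t-u)}Z_u\,du$$

exclude a first exit. ∎

### A.5 Completing the Proof

Let $q^Y=\frac1N\sum_i\operatorname{law}(x_i+Y_i)$. The numerators and normalizers of $m_{q^Y}$ are averages of smooth functions of the $Y_j$. Their first-order terms therefore depend only on $\mathbb EY$. Taylor's theorem gives a constant $C_0$ such that, for $\|Y\|\le1/2$,

$$\big|V_{p_*,q^Y}(x_i+Y_i)-(\mathcal AY)_i\big|\le C_0\|Y\|^2 .\tag{2}$$

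Take $\varepsilon$ from Lemma A.4, small enough that the open balls $U_i$ of radius $\varepsilon$ around the $x_i$ are disjoint.

Suppose $q_0(U_i)>b/N$ for every $i$, where $b>0$. Let $\Omega_i=U_i$ carry the normalized restriction of $q_0$, and set $Y_{t,i}(\omega)=T_t(\omega)-x_i$. Then

$$q_t=b\,q^{Y_t}+\nu_t,\tag{3}$$

where $\nu_t=(T_t)_\#\nu_0$ is a positive measure of mass $1-b$. In continuous time, (F1) makes the drift jointly continuous in time and space. Hence $Y_t$ is continuously differentiable in the supremum norm while it stays bounded.

By (2) and Lemma A.4, we have $q_t(\mathbb B_1)\ge b$ for all $t$, provided that

$$\sup_{\mathbb B_1}|m_p-m_{p_*}|<\varepsilon/2,\qquad \sup_{\mathbb B_1}|m_{q_t}-m_{q^{Y_t}}|\le\varepsilon/2\tag{4}$$

hold as long as $\|Y_u\|\le1/2$ for all $u\le t$.

Translate $z$ to the origin. Choose $b\in(1-\gamma,1)$ with $C(1-b)/b\le\varepsilon/2$. Then (F1) and (F2) give the second inequality in (4), wherever $\nu_t$ moves.

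For $p=(1-\gamma)\pi^{-z}+\gamma p_*$ and large $|z|$, the same facts give the first inequality, and also $p(\mathbb B_1)<2\gamma$. These two conditions on $p$ and the conditions $q_0(U_i)>b/N$ are weakly open, by (F1) and the portmanteau theorem. They define the required neighborhood. ∎

## Appendix B Proof of Theorem 3.2

Fix probability measures $\pi,\pi'$ and $0<a<1$. We construct a weakly open set on which convergence fails, containing a pair whose components are within total variation distance $a$ of $\pi$ and $\pi'$. The union of these sets proves the theorem. Keep $p_*,q_*,U_i,\varepsilon$ from Appendix A.

**The shell.** Let $\tau_1$ be the largest bandwidth. Put

$$K=5/c_1,\qquad w=\exp\frac{(K^2-K)\rho^2}{2\tau_1^2},\qquad \mu_\rho=p_*+w\,\sigma_{K\rho}.$$

On $\mathbb B_1$, the shell contributes at most $\exp(-K\rho^2/2\tau_1^2+O(\rho))$ to each numerator and normalizer. Thus $m_{\mu_\rho}\to m_{p_*}$ uniformly there as $\rho\to\infty$.

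Now let $x=\rho n$ with $|n|=1$. The part of the shell within distance one of $K\rho n$ contributes at least $\exp((K-1)\rho^2/2\tau_1^2-O(\rho))$ to the first normalizer. The measure $p_*$ contributes at most one. The attention weights on the shell are proportional to $e^{K\rho^2n\cdot\omega/\tau_1^2}$ and concentrate at $\omega=n$. Hence

$$m^1_{\mu_\rho}(x)\cdot n=(1-o(1))K\rho.$$

For every other head, the attention mean of the shell is a nonnegative multiple of $n$, so $m^h_{\mu_\rho}(x)\cdot n\ge-1$. For large $\rho$ we obtain $m_{\mu_\rho}(\rho n)\cdot n\ge4\rho$ for all unit $n$.

If a probability measure $q$ has $q(\mathbb B_1)\ge a/2$, then for large $\rho$, (F3) gives

$$m_q(\rho n)\cdot n\le\rho+\sqrt{(\rho+1)^2+2\tau_1^2\log(2/a)}\le3\rho .\tag{5}$$

**The open set.** Choose $0<\gamma<a/2$ small and $\rho$ large so that $\frac{2C}{a}(2\gamma+\chi(\rho))\le\varepsilon/2$. Put $b=a-\gamma$, and consider the weakly open conditions

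$$\sup_{\mathbb B_1}|m_p-m_{p_*}|<\frac\varepsilon2,\qquad \min_{|n|=1}m_p(\rho n)\cdot n>3\rho,\qquad p(\mathbb B_1)<\frac a4,$$

$$q_0(U_i)>\frac bN\ \text{ for every }i,\qquad q_0(\mathbb B_\rho)<a+\gamma .$$

For large $\rho$ and then large $|z|$, they hold for

$$p=(1-a)\pi^{-z}+\frac{a}{1+w}\mu_\rho,\qquad q_0=(1-a)(\pi')^{-z}+aq_* .$$

Indeed, the mass and kernel sums of the translated measures tend to zero uniformly on $\mathbb B_\rho$. Translating back by $z$ gives a pair within distance $a$ of $(\pi,\pi')$.

**Trapping.** Under these conditions, the remainder in (3) satisfies $\nu_0(\mathbb B_\rho)<2\gamma$. As long as $\|Y_t\|\le1/2$, we have $q_t(\mathbb B_1)\ge b>a/2$. By (5), the drift then points strictly outward on $\partial\mathbb B_\rho$.

No particle starting outside can reach this sphere during that time, so $\nu_t(\mathbb B_\rho)<2\gamma$. Applying (F2) to $\nu_t/b$ gives (4). Therefore $q_t(\mathbb B_1)>a/2$ for all $t$. Every weak limit point gives this closed ball mass at least $a/2$, and so differs from $p$. ∎

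## Appendix C Proof of Theorem 3.3

**Small spheres.** Let $x=srn$, with $|n|=1$ and $r\in[1/2,3/2]$. For $\rho\in[1/2,3/2]$, the measure $\sigma_{s\rho}$ has normalizer $1+O(s)$ at $x$. Its numerator is $(s^2F(r,\rho)+O(s^3))n$, where

$$F(r,\rho)=-\rho\int|rn-\rho\omega|\,(\omega\cdot n)\,d\sigma_1(\omega).$$

In $\mathbb R^3$, the variable $\omega\cdot n$ is uniform on $[-1,1]$. Substituting $\ell=|rn-\rho\omega|$ gives

$$F(r,\rho)=-\frac1{4r^2\rho}\int_{|r-\rho|}^{r+\rho}(r^2+\rho^2-\ell^2)\,\ell^2\,d\ell=\begin{cases}\dfrac{\rho^2}3-\dfrac{\rho^4}{15r^2},&r\ge\rho,\\[2ex]\dfrac{r\rho}3-\dfrac{r^3}{15\rho},&r\le\rho.\end{cases}$$

The two expressions differ by $(r-\rho)^3(r^2+3r\rho+\rho^2)/(15r^2\rho)$, so $F$ is $C^2$.

**The outer sphere.** Uniformly in $R\ge1$, we have $|x-R\omega|=R-x\cdot\omega+O(s^2)$. By the choice of $R$, the measure $\frac{1-\gamma}\gamma\sigma_R$ has normalizer $O(s)$ and numerator

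$$\frac{16s}{125}\Big(\frac{sr}3+O(s^2)\Big)n=\Big(\frac{16}{375}s^2r+O(s^3)\Big)n .$$

**The radial dynamics.** Let $p_s$ be the target displayed in the theorem. Let $q^Y$ be the rotation-invariant law with radius $s(1+Y)$, where $Y$ is a real random variable with $\|Y\|\le1/2$. The preceding estimates give

$$s^{-2}\,V_{p_s,q^Y}(srn)\cdot n=F\Big(r,\frac2{\sqrt5}\Big)+\frac{16}{375}r-\mathbb EF(r,1+Y)+O(s),\tag{6}$$

uniformly in $r$ and $Y$. At $r=1$ and $Y=0$, the main term is

$$\Big(\frac4{15}-\frac{16}{375}\Big)+\frac{16}{375}-\frac4{15}=0 .$$

At $r=1+Y$, it is therefore $JY-L\,\mathbb EY+O(\|Y\|^2)$, with

$$J=\frac{32}{375}+\frac{16}{375}-\frac2{15}=-\frac2{375},\qquad L=\partial_\rho F(1,1)=\frac25 .$$

Lemma A.4 applies to these scalars with $N=1$. Take its $\varepsilon$, and fix $s<1/2$ so that the $O(s)$ error in (6) is below $\varepsilon/3$.

**The neighborhood.** Choose $b\in(1-\gamma,1)$ with $C(1-b)/b<s^2\varepsilon/3$. Consider the rotation-invariant pairs satisfying

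$$\sup_{\mathbb B_1}|m_p-m_{p_s}|<\frac{s^2\varepsilon}3,\qquad p(\mathbb B_{2s})<2\gamma,\qquad q_0\big\{x:\ \big||x|-s\big|<s\varepsilon\big\}>b .$$

They form a weak neighborhood of $(p_s,\sigma_s)$. Equip the annulus with the normalized restriction of $q_0$, and let $Y_t=|T_t|/s-1$ on it. While $\|Y_t\|\le1/2$, particles move radially and $q_t=bq^{Y_t}+\nu_t$ as in (3).

By (6) and (F2), $Y_t$ satisfies the hypotheses of Lemma A.4 with steps $s\eta_t$, or with time rescaled by $s$. Hence $\|Y_t\|\le1/4$ and $q_t(\mathbb B_{2s})\ge b$ for all $t$. ∎

## Appendix D Proof of Theorem 4.1

### D.1 The Gaussian Case

Rescale so that $\tau=1$. First take an atomic target on a coordinate axis, with weights proportional to $w$ at $\pm1$ and to $1$ at $\pm b$. Denote its atoms by $y_i$, its attention weights by $A_{ij}$, and its attention outputs by $m_i$. Displacements along the axis have linearized dynamics $\dot\xi=-L\xi$, with

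$$L_{ij}=A_{ij}\big[1+(y_j-m_i)(y_i-y_j)\big].$$

By symmetry, the displacements that are equal on mirror-image atoms form an invariant plane. Let $M$ be the matrix of $L$ on this plane, with the pair $\pm1$ listed first.

The first column of $M$ is $w(u_1,u_2)^\top+O(w^2)$. At $w=0$, the attention output at $1$ is $b\tanh b$, so

$$u_1=\frac{1-e^{-2}(1+2b\tanh b)}{e^{-(b-1)^2/2}+e^{-(b+1)^2/2}},\qquad u_2=O\big(b^2e^{-(b-1)^2/2}\big).$$

Also at $w=0$, we have $M_{12}=O(b^2)$ and $M_{22}\to1$ as $b\to\infty$. Since $u_1\to-\infty$, taking $b$ large and then $w>0$ small gives $\det M<0$. Thus $-L$ has a positive eigenvalue.

Now replace each atom $y_i$ by the law of $y_i+\theta\omega$, where $\omega$ has a smooth density supported in $\mathbb B_1$. Call the resulting target $p$. Write the particle positions as $y_i+\theta\omega+Y_i(\omega)$. The dynamics become $\dot Y=\Phi_\theta(Y)$, where $\Phi_\theta$ is smooth in the supremum norm and $\Phi_\theta(0)=0$.

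The derivative $\mathcal A_\theta=D\Phi_\theta(0)$ is an integral operator with continuous kernel, and hence is compact. As $\theta\to0$, it converges in norm to the atomic linearization composed with $\mathbb E$. Isolated eigenvalues persist under small perturbations, so $\mathcal A_\theta$ has an eigenvalue with positive real part for small $\theta$.

Choose $\beta>0$ so that the line $\operatorname{Re}\lambda=\beta$ misses the spectrum and has an eigenvalue to its right. Let $\Pi$ be the spectral projection for the part to the right, and let $\mathcal N=\Phi_\theta-\mathcal A_\theta$. For a small nonzero $v$ in the range of $\Pi$, consider the Lyapunov–Perron equation

$$Y_t=e^{t\mathcal A_\theta}v+\int_0^te^{(t-u)\mathcal A_\theta}\Pi\,\mathcal N(Y_u)\,du+\int_{-\infty}^te^{(t-u)\mathcal A_\theta}(I-\Pi)\,\mathcal N(Y_u)\,du .$$

Since $D\mathcal N(0)=0$, its right side is a contraction on a small ball for the norm $\sup_{t\le0}e^{-\beta t}\|Y_t\|$. The fixed point solves the dynamics, tends to zero as $t\to-\infty$, and satisfies $\Pi Y_0=v\ne0$.

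Thus $W_\infty(q_t,p)\le\|Y_t\|\to0$. At some time the velocity is nonzero, which forces $q_t\ne p$. Shift that time to zero.

### D.2 The Laplace Case

On a coordinate axis, take

$$p\propto e^{-4}\delta_0+\delta_4,\qquad q\propto e^{-4}\delta_{\xi_1}+\delta_{4+\xi_2}.$$

Let $\psi(u)=1/(1+e^{-u})$. For small $\xi_1,\xi_2\ge0$, the dynamics are exactly

$$\begin{aligned}\dot\xi_1&=4\psi(2\xi_1)-\xi_1-(4+\xi_2-\xi_1)\,\psi(\xi_1-\xi_2),\\ \dot\xi_2&=-4\psi(-8)-\xi_2+(4+\xi_2-\xi_1)\,\psi(\xi_1-\xi_2-8).\end{aligned}$$

These formulas define a smooth vector field on the plane that vanishes at the origin. Its Jacobian there is

$$\begin{pmatrix}1/2&1/2\\ g&-1-g\end{pmatrix},\qquad g=\psi(-8)\big(3-4\psi(-8)\big)>0 .$$

The determinant is $-1/2-g$, so the origin is a saddle. Its positive eigenvalue $\lambda$ has eigenvector $(1+g+\lambda,\ g)$, with both entries positive.

By the unstable manifold theorem, one branch of the local unstable manifold lies in the open positive quadrant, where the formulas describe the drift. Along this branch $q_t\ne p$, and $W_\infty(q_t,p)\to0$ as $t\to-\infty$. ∎
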